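\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\def\qed{\hfill $\Box$}

\begin{document}
\title{On the Exact Realization of Polynomial Flows on Trapping Polytopes by a Competitive Tri-Virus SIS Networked Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which endemic behaviors can occur in the networked susceptible-infected-susceptible (SIS) model with three competing viruses. The model is known not to be monotone, and three identical endemic viruses are known to converge to a plane of equilibria. First, we show that every polynomial vector field that points strictly into a compact convex polytope is \emph{exactly} the dynamics of some tri-virus system on an explicit invariant manifold. The system has a single healing rate and positive, not necessarily symmetric, infection matrices, whose size depends on the field. Next, we show that every trajectory in which all three viruses are initially present converges exponentially to a trajectory on this manifold. Finally, we use exactness to prove that, for a certain fixed number of nodes, no algorithm can decide from rational infection rates whether all such trajectories converge to equilibria.
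\end{abstract}

\section{Introduction}
Networked SIS models describe an infection that confers no immunity and spreads among interacting populations. Their long-term behavior depends strongly on the number of viruses in circulation. With one virus on a strongly connected network, every trajectory converges to an equilibrium \cite{lajmanovich}. With two competing viruses the system is monotone, so that for generic parameters almost every trajectory converges \cite{ye}. The model for an arbitrary number of competing viruses appears in \cite{pare}.

The case of three viruses was taken up by Gracy, Ye, Anderson and Uribe \cite{source}, and developed further in \cite{journal}. They proved that the tri-virus system is not monotone \cite[Theorem~1]{source}, and pointed out that the theory of monotone systems therefore places no restriction on its limiting behavior. They also proved that three identical endemic viruses converge, from all nonzero initial infection levels, to an explicit plane of equilibria \cite[Theorem~4]{source}. The first result does not say which behaviors occur. The second describes the endemic behavior completely, in a case where that behavior is stationary.

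The present paper strengthens the first result to a realization theorem whose conclusion is as complete as that of the second. We prove the following.
\begin{enumerate}[label=\roman*)]
\item Every polynomial vector field that points strictly into a box is the exact dynamics of some tri-virus system on an invariant manifold. Each trajectory with all three viruses present converges exponentially to a trajectory on this manifold. One manifold serves all nearby fields of bounded degree; see Theorem~\ref{thm:box}.
\item Exact realization with global convergence also holds on every compact convex polytope into which the field points strictly; see Theorem~\ref{thm:polytope}.
\item For some fixed number of nodes, it is undecidable whether all trajectories with three viruses present converge; see Theorem~\ref{thm:undecidable}. Thus the sufficient condition for convergence in \cite[Theorem~4]{source} has no necessary and sufficient counterpart that an algorithm could check.
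\item Every nonempty compact real algebraic set occurs as a set of equilibria to which all such trajectories converge, and some tri-virus systems preserve no order induced by a proper cone. The realization theorems fail for two viruses; see Section~\ref{sec:examples}.
\end{enumerate}

Realization theorems have a long history in other models. Smale \cite{smale} embedded arbitrary dynamics in competitive systems, with the freedom to choose the nonlinearity. In our setting the nonlinearity is fixed, and only nonnegative rates can be chosen. For parabolic equations \cite{polacik} and Lotka--Volterra systems \cite{kozlov}, prescribed dynamics have been obtained up to a small error. Approximation transfers the properties that survive perturbation, whereas iii) and the first part of iv) need exactness. For multi-strain SIS models with coinfection, similar strains have been reduced to a replicator equation \cite{madec}.

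Our proofs borrow several ideas. The logarithmic derivatives of all monomials along a polynomial field span a finite-dimensional space; this is the basis of the Lotka--Volterra canonical form of Brenig and Goriely \cite{brenig}. Positivity of the rates comes from Handelman's theorem \cite{handelman}. The convergence proof is a two-time-scale argument in the tradition of \cite{fenichel}, although it needs no invariant manifold theorem. Hilbert's tenth problem has been applied to dynamics before, for instance in \cite{dacosta}.

\subsection*{Paper Outline}
Section~\ref{sec:problem} contains the model, the preliminary lemmas and the problems. Section~\ref{sec:exact} states the realization theorem for boxes and constructs the network. Section~\ref{sec:global} proves global convergence and treats polytopes. Section~\ref{sec:undecidable} establishes undecidability, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

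\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. For a vector or matrix, $a>\mathbf 0$ means nonnegative and nonzero, and $a\gg\mathbf 0$ means that all entries are positive. The Euclidean norm is $\|\cdot\|$. For an integer vector $\nu$ we put $|\nu|=\sum_j|\nu_j|$ and $\lambda^\nu=\prod_j\lambda_j^{\nu_j}$. The space of polynomial vector fields on $\mathbb R^d$ of degree at most $q$ is $\mathcal P_q$, and $\mathcal L_f\phi=\nabla\phi\cdot f$. Polytopes are compact and convex, with nonempty interior. A box is a polytope that is a product of intervals.

\section{Problem Formulation}\label{sec:problem}
This section recalls the model, collects three lemmas, and defines what it means to realize a flow.

\subsection{Model}
Let $x_i^k$ be the fraction of population $i\in[n]$ that is infected with virus $k\in[3]$, and let $s_i=1-x_i^1-x_i^2-x_i^3$ be the susceptible fraction. The tri-virus system \cite{pare,source} is
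\begin{equation}\label{eq:model}
\dot x_i^k=-\delta_i^kx_i^k+s_i\,(B^kx^k)_i,\qquad i\in[n],\ k\in[3],
\end{equation}
where $\delta_i^k>0$ are healing rates and $B^k$ is the nonnegative matrix of infection rates of virus $k$. The state space and the set of states with all three viruses present are
\[
\mathcal D=\{x: x_i^k\ge0,\ s_i\ge0\ \text{for all } i,k\},\qquad
\mathcal D_+=\{x\in\mathcal D: x^k>\mathbf 0\ \text{for all }k\}.
\]

\subsection{Assumptions and Preliminary Lemmas}
All the systems that we construct satisfy the following assumption.

\begin{assm}\label{assm:main}
There is $\delta>0$ with $\delta_i^k=\delta$ for all $i,k$, and $B^k\gg\mathbf 0$ for all $k$.
\end{assm}

In particular, the matrices $B^k$ are irreducible, as \cite{source} requires. The viruses share one graph and one healing rate, so they differ only in their infection rates.

\begin{lem}\label{lem:positive}
Under Assumption~\ref{assm:main}, if $x(0)\in\mathcal D_+$, then $x(t)\in\inter\mathcal D$ for all $t>0$.
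\end{lem}
\textit{Proof:} The set $\mathcal D$ is positively invariant \cite[Lemma~1]{pare}. Since $\dot s_i=\delta$ when $s_i=0$, we have $s_i(t)>0$ for $t>0$. Also $x^k(t)\ge e^{-\delta t}x^k(0)$, so $B^kx^k(t)\gg\mathbf 0$. The claim follows from \eqref{eq:model}.\qed

\begin{lem}[Handelman \cite{handelman}]\label{lem:handelman}
Let $\lambda_1,\dots,\lambda_p$ be affine functions such that $\{u:\lambda_j(u)\ge0,\ j\in[p]\}$ is a polytope. Every polynomial that is strictly positive on this polytope is a finite nonnegative combination of products $\lambda^\nu$, $\nu\in\mathbb N^p$.
\end{lem}

The next lemma is the standard construction of an asymptotic phase.

\begin{lem}\label{lem:phase}
Let $g$ be a vector field on $\mathbb R^d$ with Lipschitz constant at most $\gamma/2$, where $\gamma>0$. If a $C^1$ curve $u$ satisfies $\|\dot u-g(u)\|\le ce^{-\gamma t}$ for $t\ge0$, then some solution of $\dot\xi=g(\xi)$ satisfies $\|u(t)-\xi(t)\|\le(2c/\gamma)e^{-\gamma t}$ for $t\ge0$.
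\end{lem}
\textit{Proof:} Consider the Banach space of continuous curves $\zeta$ with finite norm $\sup_{t\ge0}e^{\gamma t}\|\zeta(t)\|$. The map $\zeta\mapsto\int_t^\infty[\dot u-g(u+\zeta)]\,dt'$ is a contraction with constant $1/2$, and the image of $0$ has norm at most $c/\gamma$. Take $\xi=u+\zeta$, where $\zeta$ is the fixed point.\qed

When we apply Lemma~\ref{lem:phase} to a polynomial field, we first cut the field off outside a neighborhood of the unit cube.

\subsection{Realization of a flow}
Let $\Omega=\{u:\ell_j(u)\ge0,\ j\in[p]\}$ be a polytope in $\mathbb R^d$, with one affine function $\ell_j$ for each facet. A field $f$ \emph{points strictly into} $\Omega$ if $\mathcal L_f\ell_j>0$ on $\Omega\cap\{\ell_j=0\}$ for every $j$. We then call $\Omega$ a \emph{trapping polytope}. It is positively invariant, and its compact invariant subsets lie in $\inter\Omega$. Moreover, a solution with $\dist(\xi(t),\Omega)\to0$ lies in $\Omega$ for all large $t$. Indeed, near $\Omega$, the function $\mathcal L_f\ell_j$ has a positive lower bound wherever $\ell_j\le0$.

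\begin{defn}\label{def:realize}
Let $\Phi:\Omega\to\mathcal D$ be a rational map without poles on $\Omega$, which has an affine left inverse and maps $\inter\Omega$ into $\inter\mathcal D$. System~\eqref{eq:model} \emph{realizes} $(\Omega,f)$ through $\Phi$ if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item For every solution of $\dot\xi=f(\xi)$ in $\Omega$, the curve $\Phi(\xi(t))$ solves \eqref{eq:model}.
\item For every $x(0)\in\mathcal D_+$ there is a solution $\xi:[t_0,\infty)\to\Omega$ of $\dot\xi=f(\xi)$ such that $\|x(t)-\Phi(\xi(t))\|\to0$ exponentially fast.
\item If $\mathcal A\subset\Omega$ is a compact, invariant and asymptotically stable set of $f$, then $\Phi(\mathcal A)$ is asymptotically stable for \eqref{eq:model}.
\end{enumerate}
\end{defn}

The definition involves no approximation of $f$ and no change of time. For three identical endemic viruses, \cite[Theorem~4]{source} gives (R1) and (R2) with $\Omega$ a triangle and $f=0$.

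\subsection{Problem Statements}
We address three questions.
\begin{enumerate}[label=\roman*)]
\item Can a prescribed polynomial flow occur exactly in a tri-virus system?
\item Can it govern all trajectories that start in $\mathcal D_+$?
\item Can one tell from the rates whether all those trajectories converge?
\end{enumerate}

\section{Can the tri-virus system reproduce a given flow exactly?}\label{sec:exact}
The following theorem answers the first two questions.

\begin{thm}\label{thm:box}
Let $f^*\in\mathcal P_q$ point strictly into a box $\Omega\subset\mathbb R^d$. There exist $n$, $\delta$, a map $\Phi$, a neighborhood $\mathcal U$ of $f^*$ in $\mathcal P_q$, and affine maps $f\mapsto B^k(f)\in\mathbb R^{n\times n}$, $k\in[3]$, with the following property. For every $f\in\mathcal U$, system~\eqref{eq:model} with healing rate $\delta$ and matrices $B^k(f)$ satisfies Assumption~\ref{assm:main} and realizes $(\Omega,f)$ through $\Phi$.

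If the vertices of $\Omega$ and the coefficients of $f^*$ are rational, then $\delta$ and the coefficients of the affine maps can be taken rational.
\end{thm}

This section constructs the system and proves (R1). Properties (R2) and (R3) are proved in Section~\ref{sec:global}. After an affine change of variables, we may assume that $\Omega=[0,1]^d$.

We first build a network, with nonnegative matrices $B_0^k$, for which every point $\Phi(u)$ is an equilibrium. Writing $S_i=1-\sum_k\Phi_i^k$, this means that
\begin{equation}\label{eq:static}
\Phi_i^k=S_i\,(B_0^k\Phi^k)_i\qquad\text{on }\Omega .
\end{equation}
We call the function $\Phi_i^k$ the \emph{output}, and $(B_0^k\Phi^k)_i$ the \emph{input}, of virus $k$ at node $i$. A new node can receive, as its input for virus $k$, any nonnegative combination of earlier outputs of that virus. Entries of $B_0^k$ that are not specified are zero. Afterwards, we add positive matrices that set the state in motion along $\Phi(\Omega)$.

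\subsection{Choice of constants}
Since $f^*$ points strictly into $\Omega$, there is $\delta_1>0$ such that the polynomials
\[
\pi_a^+=\delta_1u_a+f_a^*,\qquad \pi_a^-=\delta_1(1-u_a)-f_a^*,\qquad a\in[d],
\]
are positive on $\Omega$. Choose $\tau>0$ such that they are still positive on $[-2\tau,1+2\tau]^d$, and set
\[
\lambda_a=2\tau+u_a,\qquad \lambda_{d+a}=2\tau+1-u_a,\qquad y_a=\frac{\tau+u_a}{1+2\tau}.
\]
Note that $0<y_a<1$ on $\Omega$. By Lemma~\ref{lem:handelman}, there is $N\ge q+2$ such that each $\pi_a^\pm$ is a nonnegative combination of products $\lambda^\nu$ with $\nu\in\mathbb N^{2d}$ and $|\nu|\le N$. Allowing negative exponents, define
\[
W=\operatorname{span}\{\lambda^\nu:\nu\in\mathbb Z^{2d},\ |\nu|\le N\}.
\]

\subsection{A network with a cube of equilibria}
The network has four kinds of nodes. The first three kinds have $S_i=1/2$, and \eqref{eq:static} is immediate for them.

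\textit{Sources.} There are three sources $o_1,o_2,o_3$, with $(B_0^k)_{o_ko_k}=2$ and $(B_0^k)_{o_lo_k}=1/4$ for $l\ne k$. The output of virus $k$ is $2/5$ at $o_k$ and $1/20$ at the other two sources. All constant inputs of virus $k$ below are drawn from $o_k$.

\textit{Registers.} There is one register for each $a\in[d]$, and we label it $a$. Viruses 1 and 2 each have a self-loop of weight $2$, and virus 3 has input $1/2$. The three outputs are $\frac14(u_a,1-u_a,1)$. In particular, $x\mapsto(4x_a^1)_{a\in[d]}$ is a left inverse of $\Phi$.

\textit{Inverters.} Let $\phi$ be $y_a$ or $1-y_a$, and read virus indices modulo $3$. At an inverter of type $(\phi,k)$, virus $k$ has input $\phi/2$, virus $k+1$ has a self-loop of weight $2$, and virus $k+2$ has input $1/2$. The outputs, in this order, are $\frac14(\phi,1-\phi,1)$. For each $a$ we add five inverters, of types
\[
(y_a,1),\quad(1-y_a,2),\quad(y_a,3),\quad(1-y_a,1),\quad(y_a,2).
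\]
The first draws $\phi$ from register $a$ and from $o_1$. Each of the others draws $\phi$ from its predecessor.

Up to positive factors, $1$, $y_a$ and $1-y_a$ are now outputs of \emph{every} virus. Let $K$ be the convex cone that they generate. We shall enlarge $K$ while preserving two properties:
\begin{enumerate}[label=(K\arabic*)]
\item for every $k$, each element of $K$ is a nonnegative combination of outputs of virus $k$;
\item if $\phi\in\operatorname{span}K$, then $M+\phi\in K$ for all large constants $M$.
\end{enumerate}
Property (K2) holds whenever $1-g\in K$ for each generator $g$ of $K$, so it holds at present. Write $\phi\succ0$ if $\phi-\epsilon\in K$ for some constant $\epsilon>0$. For example, $\lambda_j\succ0$ for all $j$. By (K2),
\begin{equation}\label{eq:open}
\phi\succ0,\ \ \psi\in\operatorname{span}K\quad\Longrightarrow\quad M\phi+\psi\succ0\ \text{ for all large }M .
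\end{equation}

\textit{Dividers.} Let $\phi\succ0$ and $\psi\succ0$. By \eqref{eq:open}, we can choose a small $\epsilon>0$ and then a large $M$ such that
\[
I_1=1,\qquad I_2=\phi-\epsilon\psi,\qquad I_3=M\psi-2-I_2
\]
all satisfy $I_j\succ0$. Add three nodes, and assign the inputs $I_1,I_2,I_3$ to the viruses in the three cyclic orders. This is possible by (K1). At each of these nodes, \eqref{eq:static} holds with $S=(1+I_1+I_2+I_3)^{-1}$ and the outputs
\begin{equation}\label{eq:divider}
I_1S=\frac1{M\psi},\qquad I_2S=\frac1M\Big(\frac\phi\psi-\epsilon\Big),\qquad I_3S=1-2I_1S-I_2S .
\end{equation}
These functions are positive on $\Omega$, and we adjoin them to $K$. The cyclic assignment preserves (K1), and the last identity in \eqref{eq:divider} preserves (K2). In the enlarged cone, $\phi/\psi\succ0$.

We apply this step first with $(\phi,\psi)=(1,\lambda_j)$, which gives $\lambda_j^{-1}\succ0$. We then treat all $\nu\in\mathbb Z^{2d}$ with $2\le|\nu|\le N$ in order of increasing $|\nu|$, writing
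\[
\lambda^\nu=\phi/\psi,\qquad \phi=\lambda_j^{\pm1},\quad\psi=\lambda^{\nu'},\quad|\nu'|=|\nu|-1 .
\]
This completes the network. It has at most $3(2N+1)^{2d}$ nodes, and $\Phi$ has the properties required at the start of Definition~\ref{def:realize}. All outputs lie in $W$, and $\lambda^\nu\succ0$ whenever $|\nu|\le N$. Hence $\operatorname{span}K=W$ and $\pi_a^\pm\succ0$.

\subsection{Exact invariance}
To move the state along $\Phi(\Omega)$, virus $k$ at node $i$ needs the additional input $\mathcal L_f\Phi_i^k/S_i$. The next proposition shows that the existing nodes can supply all of these inputs, so no further nodes are needed.

\begin{prop}\label{prop:closure}
There exist $\delta_0>0$, a bounded neighborhood $\mathcal U$ of $f^*$ in $\mathcal P_q$, and matrices $B_1^k$ depending affinely on $f$, such that for all $f\in\mathcal U$ we have $B_1^k\gg\mathbf 0$ and
\begin{equation}\label{eq:moving}
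\delta_0\Phi_i^k+\mathcal L_f\Phi_i^k=S_i\,(B_1^k\Phi^k)_i\qquad\text{for all }i,k .
\end{equation}
\end{prop}
\textit{Proof:} We first show that
\begin{equation}\label{eq:inW}
\mathcal L_f\Phi_i^k/S_i\in W\qquad\text{for all }f\in\mathcal P_q\text{ and all }i,k .
\end{equation}
Each $f_a$ is a linear combination of products $\lambda^\mu$ with $|\mu|\le q$. This proves \eqref{eq:inW} at sources, registers and inverters, where the outputs are affine and $S_i=1/2$. At a divider, \eqref{eq:divider} shows that the function in \eqref{eq:inW} is a linear combination of
\[
\frac{\mathcal L_f\psi}{\psi}\qquad\text{and}\qquad \phi\Big(\frac{\mathcal L_f\phi}{\phi}-\frac{\mathcal L_f\psi}{\psi}\Big).
\]
For every $\nu$, however large, $\mathcal L_f\lambda^\nu/\lambda^\nu=\sum_j\nu_j\mathcal L_f\lambda_j/\lambda_j$ is a linear combination of products $\lambda^\mu$ with $|\mu|\le q+1$. Since $\phi$ is $1$ or $\lambda_j^{\pm1}$, and $N\ge q+2$, we obtain \eqref{eq:inW}.

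Next, we show that for each $(i,k)$ there is $c_i^k>0$ with
\[
g_i^k:=(c_i^k\Phi_i^k+\mathcal L_{f^*}\Phi_i^k)/S_i\succ0 .
\]
At a divider, this follows from \eqref{eq:open} and \eqref{eq:inW}, because $\Phi_i^k/S_i$ is one of the inputs $I_j\succ0$. At the other nodes take $c_i^k=\delta_1$. Then $g_i^k$ is a positive multiple of $1$, of $\pi_a^\pm$, or of $\pi_a^\pm+\delta_1\tau$.

By \eqref{eq:open}, $g_i^k-\epsilon\sum_j\Phi_j^k\in K$ for small $\epsilon>0$. By (K1), therefore, $g_i^k$ is a combination of all the outputs $\Phi_j^k$, $j\in[n]$, with strictly positive weights. Put $\delta_0=\max_{i,k}c_i^k$. Define row $i$ of $B_1^k$ as this row of weights plus $\delta_0-c_i^k$ times row $i$ of $B_0^k$. By \eqref{eq:static}, identity \eqref{eq:moving} holds for $f=f^*$.

Finally, the linear map $b\mapsto\sum_jb_j\Phi_j^k$ from $\mathbb R^n$ to $W$ is onto. Fix a linear right inverse. For general $f$, add to row $i$ the image of $\mathcal L_{f-f^*}\Phi_i^k/S_i$ under this right inverse, which is defined by \eqref{eq:inW}. The resulting matrices are affine in $f$, satisfy \eqref{eq:moving}, and are positive for $f$ near $f^*$.\qed

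Shrink $\mathcal U$ so that all of its fields point strictly into $\Omega$. For $\delta>\delta_0$, define
\begin{equation}\label{eq:B}
B^k(f)=(\delta-\delta_0)B_0^k+B_1^k\gg\mathbf 0 .
\end{equation}
By \eqref{eq:static} and \eqref{eq:moving}, we have $-\delta\Phi_i^k+S_i(B^k\Phi^k)_i=\mathcal L_f\Phi_i^k$. This is (R1), and it holds for every $\delta>\delta_0$ with the same $\Phi$.

If the data are rational, all the constants above can be chosen rational. The weights are then solutions of solvable finite systems of linear equations and inequalities over $\mathbb Q$. Hence they, and the right inverses, can be chosen rational too.

\section{Global convergence to the invariant manifold}\label{sec:global}
We now prove (R2) and (R3) for all sufficiently large $\delta$, uniformly in $f\in\mathcal U$. Put $\eta=1/\delta$ and use $\delta t$ as the new time. System~\eqref{eq:model} with the matrices \eqref{eq:B} becomes
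\begin{equation}\label{eq:fast}
\dot x_i^k=-x_i^k+s_i\big((1-\eta\delta_0)B_0^kx^k+\eta B_1^kx^k\big)_i .
\end{equation}
The matrices $B_1^k$ are bounded on $\mathcal U$, so the constants in the estimates below do not depend on $f$.

At a source, register or inverter, let $w$ be the sum of those entries $x_i^k$ that have a self-loop in $B_0^k$. Let $v$ be the sum of the other entries, and let $J$ be the sum of the terms $(B_0^kx^k)_i$ of those other entries. Then $s=1-w-v$, and for $\eta=0$,
\begin{equation}\label{eq:wv}
\dot w=w(2s-1),\qquad \dot v=sJ-v .
\end{equation}
On $\Phi(\Omega)$, the value of $J$ is $1/5$ at a source, $1/2$ at a register, and $(1+\phi)/2$ at an inverter. These values lie in a compact subset of $(0,1)$.

At register $a$, replace $(x_a^1,x_a^2)$ by $w_a=x_a^1+x_a^2$ and $u_a=x_a^1/w_a$. Let $z$ collect all the coordinates other than $u$. Along a trajectory from $\mathcal D_+$, Lemma~\ref{lem:positive} gives $u(t)\in\Omega$ for $t>0$. The set $\Phi(\Omega)$ is a graph $z=h(u)$, and \eqref{eq:fast} takes the form
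\begin{equation}\label{eq:slowfast}
\dot u=\eta F(u,z),\qquad\dot z=G_0(u,z)+\eta G_1(u,z),
\end{equation}
where $G_0$ and $G_1$ are polynomial and
\[
F_a=\frac{s_a}{w_a}\big[(1-u_a)(B_1^1x^1)_a-u_a(B_1^2x^2)_a\big].
\]
By \eqref{eq:moving}, $F(u,h(u))=f(u)$.

Divide $z$ into blocks. The three sources form the first block, and each further node forms one block, in the order of construction. For $\eta=0$, the equation of a block involves only that block, earlier blocks, and the constant $u$.

\begin{lem}\label{lem:block}
Let $\eta=0$, fix $u\in\Omega$ and a block, and hold all earlier blocks at their values in $h(u)$. Then the value of the given block in $h(u)$ is an equilibrium with Hurwitz Jacobian. It attracts every state of the block that is allowed by $\mathcal D$ and in which all the variables $w$ are positive.
\end{lem}
\textit{Proof:} At a divider, the equation is affine, with eigenvalues $-1$, $-1$ and $-1-I_1-I_2-I_3$.

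At any other node, let $\bar J$, $\bar w=(1-\bar J)/2$ and $\bar v=\bar J/2$ be the values at $\Phi(u)$. Put $\tilde w=w-\bar w$, $\tilde v=v-\bar v$ and $V=w-\bar w\log w+\tilde v^2/\bar J$. Since $s-\frac12=-(\tilde w+\tilde v)$, equation \eqref{eq:wv} gives
\[
\dot V=-2(\tilde w+\tilde v)^2-\frac2{\bar J}\tilde v^2+\frac2{\bar J}\,s\,\tilde v\,(J-\bar J).
\]
At a register or inverter, $J=\bar J$, so $\dot V$ is a negative definite quadratic form.

For the sources, sum over the three nodes and regard $\tilde w$, $\tilde v$ and $J-\bar J$ as vectors in $\mathbb R^3$. Here $\bar J=1/5$ and $J_k=\frac14\sum_{l\ne k}w_l$, so $\|J-\bar J\|\le\frac12\|\tilde w\|$. Using $0\le s\le1$ and $\|\tilde w\|^2\le2\|\tilde w+\tilde v\|^2+2\|\tilde v\|^2$, we obtain
\[
\textstyle\sum\dot V\le-\|\tilde w\|^2-8\|\tilde v\|^2+5\|\tilde w\|\|\tilde v\| .
\]
This form is negative definite, because $25<32$.

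In both cases, the Lyapunov function is proper on $\{w>0\}$ and has a nondegenerate minimum at $(\bar w,\bar v)$. Thus $(\bar w,\bar v)$ is globally attractive and locally exponentially stable. Each remaining entry obeys $\dot x_i^k=-x_i^k+s_i(B_0^kx^k)_i$, in which the last term depends only on the variables $(w,v)$ of the block. The lemma follows.\qed

\begin{lem}\label{lem:approach}
As $\eta\to0$, the quantity $\limsup_{t\to\infty}\|z(t)-h(u(t))\|$ tends to zero, uniformly over $f\in\mathcal U$ and $x(0)\in\mathcal D_+$.
\end{lem}
\textit{Proof:} We prove the claim for one block at a time, assuming it for all earlier blocks.

Suppose first that the block is not a divider. There is a constant $J_+<1$ such that, for small $\eta$, every trajectory eventually has $J\le J_+$ in this block. At the sources this holds because $J\le1/2$, and elsewhere it follows from the induction hypothesis. By \eqref{eq:fast}, for large $t$,
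\[
\dot v\le(1-v)(J_++O(\eta))-v,\qquad \dot w\ge w\big(2(1-\eta\delta_0)(1-w-v)-1\big).
\]
Since $w>0$ by Lemma~\ref{lem:positive}, scalar comparison gives
\begin{equation}\label{eq:persist}
\liminf_{t\to\infty}w(t)\ge\frac12-\frac{J_+}{1+J_+}-O(\eta).
\end{equation}
The right side is bounded away from zero for small $\eta$. In particular, once the registers have been treated, we know that $\dot u=O(\eta)$ for large $t$.

Now suppose that the claim fails for the block under consideration, of whichever kind. Then there are $\epsilon>0$, a sequence $\eta_j\to0$, and corresponding trajectories whose error in this block is at least $\epsilon$ at arbitrarily late times. Choose such a time $t_j$ so late that the eventual bounds above, and those for the earlier blocks, hold up to $1/j$ on $[t_j-j,\infty)$. Shift $t_j$ to $0$, and pass to a subsequence along which $u(t_j)\to u^*$.

For sources and registers, neither $G_0$ nor $h$ depends on $u$. For later blocks, the shifted curves $u$ converge to $u^*$ locally uniformly, because $\dot u=O(\eta_j)$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifted block trajectories therefore converges to a solution, defined for all $t\in\mathbb R$, of the block equation of Lemma~\ref{lem:block} at $u^*$.

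By \eqref{eq:persist}, this solution stays in a compact subset of the basin of the equilibrium. An asymptotically stable equilibrium attracts such a set uniformly, so the solution equals the equilibrium. This contradicts the error of at least $\epsilon$ at time $0$.\qed

\textit{Proof of Theorem~\ref{thm:box}:} Only (R2) and (R3) remain. Put $r=z-h(u)$. By \eqref{eq:slowfast},
\[
\dot r=G_0(u,h(u)+r)+\eta\big[G_1(u,h(u)+r)-Dh(u)F(u,h(u)+r)\big].
\]
Since the graph is invariant for every small $\eta$, both terms vanish at $r=0$. Hence, for small $r$,
\[
\dot r=A(u)r+O(\eta\|r\|+\|r\|^2),\qquad A(u)=D_zG_0(u,h(u)).
\]
The matrix $A(u)$ is block triangular, and it is Hurwitz on $\Omega$ by Lemma~\ref{lem:block}. Let $H(u)$ be the positive definite solution of $A^\top H+HA=-I$, which depends smoothly on $u$. As $\dot u=O(\eta)$,
\[
\frac{d}{dt}\,r^\top H(u)r\le-\|r\|^2+C(\eta+\|r\|)\|r\|^2 .
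\]
Thus there are constants $\varrho,\gamma,C>0$, independent of $f$ and of small $\eta$, such that $\|r(t_0)\|\le\varrho$ implies $\|r(t)\|\le C\|r(t_0)\|e^{-\gamma(t-t_0)}$ for $t\ge t_0$.

Furthermore, $\dot u=\eta f(u)+O(\|r\|)$, and for small $\eta$ the cut-off field $\eta f$ has Lipschitz constant at most $\gamma/2$. Lemma~\ref{lem:phase} yields a solution $\xi$ of that field with
\begin{equation}\label{eq:track}
\|u(t)-\xi(t)\|+\|r(t)\|\le C'\|r(t_0)\|e^{-\gamma(t-t_0)},\qquad t\ge t_0 .
\end{equation}

Fix a small rational $\eta$. By Lemma~\ref{lem:approach}, every trajectory from $\mathcal D_+$ reaches $\|r\|\le\varrho$, so \eqref{eq:track} applies to it. Since $u(t)\in\Omega$, the solution $\xi$ approaches $\Omega$, and hence eventually lies in $\Omega$. This proves (R2).

If $x(0)$ is close to $\Phi(\mathcal A)$, then \eqref{eq:track} holds with $t_0=0$ and small $\|r(0)\|$. So $\xi(0)$ is close to $\mathcal A$, and $\xi$ stays close to $\mathcal A$ and converges to it. By \eqref{eq:track}, $x$ stays close to $\Phi(\mathcal A)$ and converges to it. This proves (R3).\qed

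A field may have a trapping polytope that is not a box. We reduce this case to Theorem~\ref{thm:box} by adding one variable for each facet.

\begin{thm}\label{thm:polytope}
Let a polynomial vector field $f$ point strictly into a polytope $\Omega\subset\mathbb R^d$. Then some system \eqref{eq:model} satisfying Assumption~\ref{assm:main} realizes $(\Omega,f)$.
\end{thm}
\textit{Proof:} After an affine change of variables and a scaling of $\ell=(\ell_1,\dots,\ell_p)$, assume that $\Omega\subset(0,1)^d$ and $\ell_j<1$ on $\Omega$. Fix $u^0\in\inter\Omega$. On the cube $[0,1]^{d+p}$, with coordinates $(u,y)$, put $r=y-\ell(u)$ and consider
\begin{equation}\label{eq:lift}
\begin{aligned}
\dot u&=f(u)+\mu\|r\|^2(u^0-u),\\
\dot y_j&=\mathcal L_f\ell_j(u)+\mu\|r\|^2(\ell_j(u^0)-y_j)-\kappa\,y_j(1-y_j)r_j ,
\end{aligned}
\end{equation}
where $\mu,\kappa>0$.

The terms containing $\kappa$ contribute nothing to the normal component on any face. The terms containing $\mu$ point strictly inward wherever $r\ne0$. At a point of a face where $r=0$, we have $u\in\Omega$, so the face is of the form $y_j=0$ and $\dot y_j=\mathcal L_f\ell_j>0$. By compactness, we can fix $\mu$ so large that \eqref{eq:lift} points strictly into the cube for every $\kappa$.

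Since $\ell$ is affine,
\[
\dot r_j=-\big(\mu\|r\|^2+\kappa\,y_j(1-y_j)\big)r_j .
\]
Thus $\|r\|$ decreases to zero along every solution in the cube. The set $\{r=0\}$ is the graph of $\ell$ over $\Omega$, and it carries the flow of $f$.

Choose $c\in(0,1/2)$ such that, on $\Omega$, we have $\ell_j\le1-2c$, and $\mathcal L_f\ell_j\ge c$ wherever $\ell_j\le2c$. Then choose $\kappa$ such that $\gamma=\kappa c(1-c)$ is at least twice the Lipschitz constant of the cut-off field $f$. At points of the cube where $\|r\|$ is small enough, $u$ is close to $\Omega$. At such points $y_j\le1-c$, and $y_j\le c$ implies $\dot y_j\ge c/2$.

Every solution therefore has $y\in[c,1-c]^p$ from some time $t_0$ on, and then $\|r(t)\|\le\|r(t_0)\|e^{-\gamma(t-t_0)}$. Lemma~\ref{lem:phase} gives \eqref{eq:track} for a solution $\xi$ of the cut-off field $f$. A compact invariant set $\mathcal A\subset\Omega$ lies in $\{\ell_j>2c\}$, since $\mathcal L_f\ell_j$ vanishes where $\ell_j$ is minimal on $\mathcal A$. Hence we may take $t_0=0$ for solutions that start near the graph of $\ell$ over $\mathcal A$.

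As in the previous proof, every solution of \eqref{eq:lift} in the cube converges exponentially to a solution on the graph, and asymptotically stable sets of $f$ lift to asymptotically stable sets of \eqref{eq:lift}. By Theorem~\ref{thm:box}, some tri-virus system realizes \eqref{eq:lift} through a map $\Phi$. The same system realizes $(\Omega,f)$ through $u\mapsto\Phi(u,\ell(u))$.\qed

\section{Undecidability of global convergence}\label{sec:undecidable}
We turn to the third question. Call system~\eqref{eq:model} \emph{convergent} if $\lim_{t\to\infty}x(t)$ exists for every $x(0)\in\mathcal D_+$. The limit is then an equilibrium, which may depend on $x(0)$. The systems of \cite[Theorem~4]{source} are convergent.

\begin{thm}\label{thm:undecidable}
There is an integer $n$ for which no algorithm can decide, given positive rational $n\times n$ matrices $B^1,B^2,B^3$, whether system~\eqref{eq:model} with all healing rates equal to $1$ is convergent.
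\end{thm}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{matiyasevich} in the following form. There is a polynomial $P(b,a_1,\dots,a_m)$ with integer coefficients such that the set
\[
E=\{b\in\mathbb N:\ P(b,a)=0\text{ for some }a\in\mathbb N^m\}
\]
is undecidable. We encode $E$ in flows on a torus, which recognize integers through resonance.

Fix $b$, and define the polynomial $Q(\omega)=\omega_0^{\deg P}P(b,\omega_1/\omega_0,\dots,\omega_m/\omega_0)$. The torus has $3m+3$ angles: $\chi_j$ and $\alpha_j$ for $0\le j\le m$, $\theta_j$ for $j\in[m]$, and $\varphi$. Put $\omega_j=\cos\chi_j$ and
\begin{align*}
\sigma&=\omega_0^2\,(5-4\cos\alpha_0)\cos^2\varphi\prod_{j=1}^m\cos^2\theta_j,\\
R_j&=\frac{2\cos\alpha_j-\cos(\alpha_0+\alpha_j)}{5-4\cos\alpha_0}=\sum_{l=0}^\infty2^{-l-1}\cos(l\alpha_0-\alpha_j).
\end{align*}
Both expressions for $R_j$ equal the real part of $e^{-\mathrm i\alpha_j}/(2-e^{\mathrm i\alpha_0})$. Consider
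\begin{equation}\label{eq:torus}
\dot\chi_j=0,\qquad\dot\alpha_j=\sigma\omega_j,\qquad\dot\theta_j=\sigma R_j\cos^2\theta_j,\qquad
\dot\varphi=\sigma\Big(Q(\omega)^2+\sum_{j=1}^m\cos^2\theta_j\Big).
\end{equation}
The right sides are integer polynomials in the sines and cosines of the angles. Their degrees are bounded independently of $b$.

\begin{lem}\label{lem:torus}
System~\eqref{eq:torus} has a nonconvergent solution if, and only if, $b\in E$.
\end{lem}
\textit{Proof:} Take a nonconvergent solution. Zeros of $\sigma$ are equilibria, so $\sigma>0$ along it. In particular $\omega_0\ne0$, and we put $a_j=\omega_j/\omega_0$. Use $T=\int_0^t\sigma\,dt'$ as a new time. All the angles have bounded derivatives with respect to $T$, so nonconvergence forces $T\to\infty$. The angle $\varphi$ stays between two consecutive zeros of the cosine. Therefore
\[
\int_0^\infty\Big(Q(\omega)^2+\sum_{j=1}^m\frac1{1+\tan^2\theta_j}\Big)dT\le\pi .
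\]
It follows that $P(b,a)=0$ and that each $\tan\theta_j$ is unbounded. Now $d(\tan\theta_j)/dT=R_j$, and the $l$th term of the series for $R_j$ has frequency $\omega_0(l-a_j)$. If $a_j\notin\mathbb N$, these frequencies are bounded away from zero, and termwise integration shows that $\tan\theta_j$ is bounded. Hence $a\in\mathbb N^m$ and $b\in E$.

Conversely, let $P(b,a)=0$ with $a\in\mathbb N^m$. Choose the angles $\chi_j$ so that $\omega_0>0$ is small and $\omega_j=a_j\omega_0$. Solve \eqref{eq:torus} with the factor $\sigma$ removed, in the time $T$, starting from $\alpha_j=0$, $\varphi=0$ and $\tan\theta_j=Y$. Then
\[
\tan\theta_j=Y+2^{-a_j-1}T+O(1),
\]
with a remainder that does not depend on $Y$. For large $Y$, it follows that $0\le\varphi<\pi/4$ for all $T\ge0$. Thus $\sigma$ is positive and bounded along the whole orbit, and $t=\int_0^TdT'/\sigma$ is a bijection of $[0,\infty)$. In the resulting solution of \eqref{eq:torus}, the angle $\alpha_0=\omega_0T$ winds around the circle forever.\qed

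\textit{Proof of Theorem~\ref{thm:undecidable}:} Represent the $j$th angle by the argument of $\zeta_j\in\mathbb C$. Write the $j$th right side of \eqref{eq:torus} as an integer polynomial in the real and imaginary parts of $\zeta$, and multiply it by $\prod_l|\zeta_l|^2$. Call the result $g_j$. On the box $\Omega=[-2,2]^{6m+6}$, consider
\begin{equation}\label{eq:embedded}
\dot\zeta_j=\big(1-|\zeta_j|^2+\mathrm i\,\epsilon\,g_j(\zeta)\big)\zeta_j,\qquad j\in[3m+3].
\end{equation}
These fields lie in one space $\mathcal P_q$ for all $b$. For $\epsilon=0$, we obtain a field $f^*$ that does not depend on $b$ and points strictly into $\Omega$.

Apply Theorem~\ref{thm:box} to $f^*$ once. This fixes $n$, a rational $\delta$, rational affine maps $B^k(\cdot)$, and a neighborhood $\mathcal U$, which we may take to be a ball of rational radius. These finitely many constants do not depend on $b$, so they can be built into an algorithm.

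Given $b$, compute from the coefficients of the $g_j$ a rational $\epsilon>0$ with two properties. The field $f$ in \eqref{eq:embedded} lies in $\mathcal U$, and $\epsilon$ times the field \eqref{eq:torus} has Lipschitz constant at most $1$.

The moduli in \eqref{eq:embedded} obey $\frac d{dt}|\zeta_j|=|\zeta_j|(1-|\zeta_j|^2)$. If some $\zeta_l$ is zero, then all the $g_j$ vanish along the solution, and it converges. Otherwise $|\zeta_j|=1+O(e^{-2t})$ for all $j$. By Lemma~\ref{lem:phase} with $\gamma=2$, the arguments, lifted to $\mathbb R^{3m+3}$, are then asymptotic to a solution of \eqref{eq:torus} run at speed $\epsilon$. Every such solution also occurs on the invariant torus $\{|\zeta_j|=1\text{ for all }j\}$. By Lemma~\ref{lem:torus}, all solutions of \eqref{eq:embedded} in $\Omega$ converge if $b\notin E$, and some solution in $\inter\Omega$ does not converge if $b\in E$.

By (R1) and (R2), the tri-virus system with unit healing rates and matrices $B^k(f)/\delta$ is convergent if, and only if, $b\notin E$. These matrices are positive, rational and computable from $b$. An algorithm for convergence would therefore decide $E$.\qed

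\begin{rem}
The reduction relies on exact resonances. Theorem~\ref{thm:undecidable} makes no claim about generic rates, or about convergence from almost every initial condition.
\end{rem}

\section{Examples}\label{sec:examples}
We now apply the realization theorems to specific fields. The continua of equilibria found in \cite{source,journal} are pieces of lines and planes. Our first example allows any compact algebraic shape.

\begin{cor}\label{cor:algebraic}
Let $Z\subset\mathbb R^d$ be a nonempty compact real algebraic set. There are a system \eqref{eq:model} satisfying Assumption~\ref{assm:main} and a rational embedding $\Phi$ such that the set of equilibria in $\mathcal D_+$ is $\Phi(Z)$, and every trajectory from $\mathcal D_+$ converges to a point of $\Phi(Z)$.
\end{cor}
\textit{Proof:} Write $Z=\{g=0\}$ with $g$ a polynomial, choose $u^0\in Z$, and put $f(u)=g(u)^2(u^0-u)$. This field vanishes exactly on $Z$, and it points strictly into any box that contains $Z$ in its interior. Each solution moves monotonically along a segment toward $u^0$, so it converges to a zero of $f$. Apply Theorem~\ref{thm:box}.\qed

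In Corollary~\ref{cor:algebraic}, the convergence to a point need not be exponential, and $\Phi(Z)$ need not be Lyapunov stable.

The sign test behind \cite[Theorem~1]{source} applies for all admissible rates, but it excludes only the orders induced by orthants. For suitable rates, all cone orders can be excluded. A cone is \emph{proper} if it is closed, convex and pointed, and has nonempty interior.

\begin{cor}\label{cor:cone}
Some system \eqref{eq:model} satisfying Assumption~\ref{assm:main} is not monotone with respect to any proper cone. Theorems~\ref{thm:box} and~\ref{thm:polytope} are false for two viruses.
\end{cor}
\textit{Proof:} Realize $\dot\zeta=(1-|\zeta|^2+\mathrm i)\zeta$ on $[-2,2]^2$. By (R3), the system has an asymptotically stable orbit $\Gamma\subset\inter\mathcal D$ of period $2\pi$. Monotone flows have no such orbit; we recall the classical argument (cf.\ \cite{hadeler}).

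Suppose that the flow preserves the order of a proper cone. If two points of $\Gamma$ are ordered, the difference of their trajectories stays in the cone and has zero mean over a period. The two points therefore coincide. Choose $x$ in the basin of $\Gamma$ such that $x-p$ is interior to the cone for some $p\in\Gamma$. Then $x$ also dominates a second point $p'\in\Gamma$ near $p$. Any limit point of the trajectory of $x$ along the times $2\pi j$ lies on $\Gamma$ and dominates both $p$ and $p'$. It must equal both, which is a contradiction.

The bi-virus system with irreducible matrices is monotone with respect to an orthant \cite[Lemma~3.3]{ye}, so it cannot realize this field.\qed

\textit{Example (the Lorenz equations):} Let
\[
f(u)=\big(10(u_2-u_1),\ 28u_1-u_2-u_1u_3,\ u_1u_2-\tfrac83u_3\big).
\]
The derivative of $u_1^2+u_2^2+(u_3-38)^2$ along $f$ is $-20u_1^2-2u_2^2-\frac{16}3u_3(u_3-38)$. Hence $f$ points strictly into a large ball centered at $(0,0,38)$. By compactness, it also points strictly into every circumscribed polytope that is close enough to this ball. Theorem~\ref{thm:polytope} gives a tri-virus system in which, for every initial state in $\mathcal D_+$, an affine image of the state converges exponentially to an exact solution of the Lorenz equations.

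\begin{rem}
Polynomial fields cannot be replaced by $C^\infty$ fields in Theorem~\ref{thm:polytope}, even if $\Phi$ is allowed to be any continuous injection into $\mathcal D_+$. By (R1) and (R2), the zero set of $f$ is homeomorphic to the set of equilibria in $\mathcal D_+$. The latter is semialgebraic, so it has finitely many connected components. The zero set of a smooth field can have infinitely many.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We showed that every polynomial flow on a trapping polytope is exactly the endemic behavior of some competitive tri-virus SIS system, for all initial conditions in which the three viruses are present. One healing rate and one contact graph suffice, while two viruses do not. As a consequence, convergence of all such trajectories is undecidable for a certain fixed number of nodes.

The networks constructed here are large, and their weights need not be symmetric. We do not know whether exact realization is possible with symmetric infection matrices, or how small $n$ can be in Theorem~\ref{thm:undecidable}. We also do not know whether global attractivity of a single-virus equilibrium is decidable.

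\end{document}
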